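# Minimax-Optimal Scoring for PIVOT: A Short Proof Without Duality or Derivatives

Claude

*Autonomous unpublished manuscript*

## Abstract

The multi-bit watermark PIVOT of Zhang et al. (2026) uses a logarithmic detection score that is minimax optimal over a moment class. We give a short, self-contained proof of this theorem for every vocabulary size and every admissible regularity parameter. Expanding one square shows that the equation defining the score has exactly one root. A single chain of two inequalities then gives the saddle point, the least-favorable law, and the optimal rate. No auxiliary optimization problem is solved and nothing is differentiated. We also give a short proof of the accompanying recovery theorem. Pairing the keyed scalar $U$ with $1-U$ improves its exponent and removes its positive-margin condition.

## 1 Introduction

A language-model watermark couples generated text with secret randomness, so that a verifier holding the key can recognize the text. Inverse-transform sampling along a secret ordering of the vocabulary achieves this without changing the token probabilities (Kuditipudi et al. 2023). The verifier usually does not know those probabilities. Li et al. (2025) therefore base detection on a pivot, a statistic with a known null law, and choose its score by a minimax criterion.

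PIVOT (Zhang et al. 2026) carries this program over to multi-bit messages by encoding each bit in the direction of the ordering. Its main result, Theorem 2 of that paper, says that the score $-\log(1-qx)$ has the best worst-case Chernoff efficiency over all pivot laws whose mean is at least a prescribed value. The parameter $q$ is the root of a scalar equation. Theorem 3 of that paper bounds the probability of failing to recover the message, provided a certain margin is positive.

The closest earlier arguments concern the smallest Kullback–Leibler divergence from a given law to a mean-constrained class, which is the optimal rate here. Honda and Takemura (2010, 2015) obtained its dual formula from Karush–Kuhn–Tucker conditions and a limiting argument. Garivier et al. (2022, Appendix D) avoided the discretization. The shortest treatments we know are the bounded-mean example of Larsson, Ramdas, and Ruf (2025) and the proof of Ming et al. (2026, Appendix A.15). They maximize an expected logarithm over one parameter and verify optimality from the conditions that hold at the maximizer. To reach the PIVOT theorem this way, one must locate the maximizer, exclude the endpoints, differentiate under the expectation, and match the result with the equation for $q$.

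We omit that maximization altogether. After one square is expanded, the equation for $q$ asks where a visibly decreasing function crosses a constant. The remaining verification uses two familiar ideas. Affine functions have controlled expectations over a moment class, as in the works above. Jensen's inequality gives the easy half of the Donsker–Varadhan formula, which Li et al. (2025) also use for score design. A related rewriting of a multiplier equation as a weighted second moment appears in empirical likelihood (Owen 1990).

This note contains three results.

- (i) We prove that the calibrating root exists and is unique, using one algebraic identity.
- (ii) We prove the full minimax theorem from one displayed chain of inequalities.
- (iii) We prove the recovery bound with a larger margin, which is always positive.

The arXiv version of Zhang et al. (2026) states its theorems without proofs, and we did not have its supplement. Our comparison of proofs is therefore with the arguments cited above. All our proofs appear in the supplementary material at the end of this note.

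## 2 Methodology

This section recalls the construction of Zhang et al. (2026).

### 2.1 Problem setup

The vocabulary $\mathcal V$ has size $V\ge2$. At step $t$, the model supplies a next-token law $P_t=(p_t(v))_{v\in\mathcal V}$, which may depend on the past. There are $m=2^L$ messages, and message $r$ is identified with a bit string $c(r)\in\{0,1\}^L$. The positions $1,\dots,T$ are split into fixed blocks $\mathcal I_1,\dots,\mathcal I_L$, one per bit.

### 2.2 Encoding: mirrored intervals

**Pseudorandom variables.** We work in the ideal-key model. Step $t$ uses a uniform scalar $U_t\in[0,1)$ and a uniform bijection $\Pi_t:\mathcal V\to\{0,\dots,V-1\}$. These are independent of each other and of $\mathcal F_{t-1}$, the history of the prompt, earlier tokens, and earlier keyed variables.

**Sampling method.** Split $[0,1)$ into intervals of lengths $p_t(v)$. Arrange them by increasing $\Pi_t(v)$ to send bit $0$ and by decreasing $\Pi_t(v)$ to send bit $1$. The emitted token $W_t$ is the one whose interval contains $U_t$. It has conditional law $P_t$ for either bit. Apart from finitely many endpoints, sending bit $1$ with $U_t$ is the same as sending bit $0$ with $1-U_t$.

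### 2.3 Decoding: the pivot and its scores

**The pivot.** The verifier computes
$$
X_t=(2U_t-1)\left(\frac{2\Pi_t(W_t)}{V-1}-1\right)\in[-1,1].
$$
Unwatermarked text is independent of the key. In that case the $X_t$ are i.i.d. copies of
$$
X=(2U-1)\left(\frac{2R}{V-1}-1\right), \tag{1}
$$
where $U$ and $R$ are independent and uniform on $[0,1)$ and $\{0,\dots,V-1\}$. Write $P_0^X$ for this law and $\mathbb E_0$ for its expectation. The law is symmetric, so $\mathbb E_0X=0$.

**Score function.** A *score* is a measurable $h:[-1,1]\to\mathbb R$ with $\mathbb E_0|h(X)|<\infty$. Given scores $h_0,h_1$, set
$$
T_r=\sum_{\ell=1}^L\sum_{t\in\mathcal I_\ell}h_{c_\ell(r)}(X_t).
$$
The decoder with threshold $\tau$ returns a maximizer of $T_r$ if $\max_rT_r>\tau$. Otherwise it reports no watermark.

## 3 Statistical Framework

### 3.1 Multiple-Hypothesis Testing

Let $H_0$ denote unwatermarked generation and $H_r$ generation with message $r$. Let $\beta_0$ be the probability under $H_0$ of returning a message. Let $\beta_r$ be the probability under $H_r$ of not returning $r$, and put $\beta_{\max}=\max_{1\le r\le m}\beta_r$.

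### 3.2 Moment-Robust Minimax-Optimal Score

**Assumption 1 ($\Delta$-regularity).** For some $0<\Delta<1/2$, we have $\max_vp_t(v)\le1-\Delta$ at every step.

Put
$$
\mu=\mu_\Delta=\frac{2(V+1)}{3(V-1)}\,\Delta(1-\Delta)\in(0,\tfrac12).
$$

**Definition 1 (Moment classes).** The class $\mathcal Q_\Delta$ consists of all laws $Q$ on $[-1,1]$ with $\mathbb E_QX\ge\mu$. Its image under $x\mapsto-x$ is $\mathcal Q_\Delta^-$.

Lemma 2 below shows that these classes contain the pivot laws for bits $0$ and $1$, respectively. The Chernoff objective, the efficiency of a score, and the optimal rate are
$$
J(h,Q)=\mathbb E_0h(X)+\log\mathbb E_Qe^{-h(X)},
$$
$$
R_\Delta(h)=-\inf_{\theta\ge0}\sup_{Q\in\mathcal Q_\Delta}J(\theta h,Q),
\qquad
R_\Delta^*=\sup_hR_\Delta(h).
$$
For $0<q<1$, let $S_V(q)=\mathbb E_0[(1-qX)^{-1}]$.

**Lemma 1 (Calibrating root).** *Exactly one $q\in(0,1)$ satisfies*
$$
(1-q\mu)S_V(q)=1. \tag{2}
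$$

With this root $q=q_{\Delta,V}$, define
$$
h_0^*(x)=-\log(1-qx),\qquad h_1^*(x)=h_0^*(-x),\qquad
\frac{dQ^\star}{dP_0^X}(x)=\frac1{S_V(q)(1-qx)}.
$$

**Theorem 1 (Minimax-optimal score; Zhang et al. 2026, Theorem 2).** *The law $Q^\star$ lies in $\mathcal Q_\Delta$, and $(h_0^*,Q^\star)$ is a saddle point: for every $Q\in\mathcal Q_\Delta$, every score $h$, and every $\theta\ge0$,*
$$
J(h_0^*,Q)\le J(h_0^*,Q^\star)\le J(\theta h,Q^\star). \tag{3}
$$
*Moreover,*
$$
R_\Delta^*=R_\Delta(h_0^*)=D_{\rm KL}(P_0^X\Vert Q^\star). \tag{4}
$$
*The same statements hold for $h_1^*$, the class $\mathcal Q_\Delta^-$, and the reflection of $Q^\star$.*

Each half of (3) comes from one property of the score. The function $e^{-h_0^*}$ is affine, so $Q$ matters only through its mean. The function $e^{h_0^*}$ is proportional to the density of $Q^\star$, so Jensen's inequality is tight at $h_0^*$. Equation (2) links the two properties by giving $Q^\star$ the smallest admissible mean. The proof is in Section A and uses nothing from the next subsection.

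### 3.3 Finite-Sample Detection and Recovery Guarantees

Recovery requires two facts about a single watermarked step.

**Lemma 2 (One-step drift).** *Under Assumption 1, let step $t$ carry bit $b$, and put $\widetilde X_t=(-1)^bX_t$. Then:*

*(a) $\mathbb E[\widetilde X_t\mid\mathcal F_{t-1}]\ge\mu$.*

*(b) $\mathbb E[\psi(\widetilde X_t)\mid\mathcal F_{t-1}]\ge0$ for every odd nondecreasing $\psi:[-1,1]\to\mathbb R$.*

Part (a) is stated by Zhang et al. (2026), and the identity behind it goes back to Kuditipudi et al. (2023, Lemma B.1). We derive it through Gini's mean difference, in the spirit of Stuart (1954). Part (b) uses the antithetic pairing of Hammersley and Morton (1956).

Write $\eta=\mathbb E_0h_0^*(X)$ and $w=\log\frac{1+q}{1-q}$.

**Theorem 2 (Recovery without a margin condition).** *Let Assumption 1 hold, let every block have length $N$, and let $0<\alpha<1$. With scores $h_0^*,h_1^*$ and threshold*
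$$
\tau^*=T\eta+w\sqrt{\tfrac T2\log\tfrac m\alpha},
$$
*the decoder satisfies $\beta_0\le\alpha$ and*
$$
\beta_{\max}\le
\exp\left[-TR_\Delta^*+w\sqrt{\tfrac T2\log\tfrac m\alpha}\right]
+L\exp\left[-\frac{N(2q\mu)^2}{2w^2}\right]. \tag{5}
$$
*Bound (5) also holds at every smaller threshold. For fixed $L$ and $\alpha$, it decays exponentially in $N$.*

Theorem 3 of Zhang et al. (2026) has
$$
\nu=2q\mu-(\operatorname{arctanh}q-q)(1-\mu)
$$
in place of $2q\mu$, and its authors note that it gives no conclusion unless $\nu>0$. Since $\nu<2q\mu$, Theorem 2 implies their bound in that range and also covers the remaining parameters.

## 4 Numerical Results

We illustrate the two margins in the large-vocabulary limit, where $\mu=\frac23\Delta(1-\Delta)$ and $S_\infty(q)=\sum_{k\ge0}q^{2k}/(2k+1)^2$. The values are rounded and play no part in the proofs.

| $\Delta$ | $\mu$ | $q$ | $\nu$ | $2q\mu$ |
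|---|---|---|---|---|
| 0.100 | 0.0600 | 0.5037 | 0.0129 | 0.0604 |
| 0.162 | 0.0904 | 0.7000 | −0.0257 | 0.1265 |

The first row is the experimental setting of Zhang et al. (2026). There the exponent in the second term of (5) is about 22 times the original one. In the second row the original margin is negative.

## 5 Conclusion

The minimax theorem for PIVOT follows from an expanded square, the intermediate value theorem, and one use of Jensen's inequality. As in the original statement, optimality is over the relaxed moment class. The recovery bound improves because the actual sampler is monotone in $U$, a property that the moment class discards.

## Supplementary Material

### A The Minimax Theorem

**Proof of Lemma 1.** Put $z=1/q>1$. Expand the square of $z-\mu=(z-X)+(X-\mu)$, divide by $z-X$, and take expectations. Since $\mathbb E_0X=0$,
$$
(z-\mu)\,(1-q\mu)S_V(q)=z-2\mu+\Phi(z),
\qquad
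\Phi(z):=\mathbb E_0\frac{(X-\mu)^2}{z-X}.
$$
So (2) is equivalent to $\Phi(z)=\mu$. On $(1,\infty)$, the function $\Phi$ is continuous and strictly decreasing, with limit $0$ at infinity. Keeping only the event $R=V-1$ in (1), and using $\mu\ne1$, gives
$$
\Phi(z)\ge\frac1{2V}\int_{-1}^1\frac{(x-\mu)^2}{z-x}\,dx\longrightarrow\infty
\qquad(z\downarrow1).
$$
Hence $\Phi$ takes the value $\mu>0$ exactly once. ∎

**Proof of Theorem 1.** By (2), the density of $Q^\star$ is $f(x)=(1-q\mu)/(1-qx)$, and $\mathbb E_0f=1$. Thus $\mathbb E_{Q^\star}[1-qX]=1-q\mu$, so $Q^\star$ has mean $\mu$ and lies in $\mathcal Q_\Delta$. For every $Q\in\mathcal Q_\Delta$ and every score $h$,
$$
\begin{aligned}
J(h_0^*,Q)
&=\mathbb E_0\log\frac{1-q\,\mathbb E_QX}{1-qX}\\
&\le\mathbb E_0\log f
=\mathbb E_0h+\mathbb E_0\log(fe^{-h})\\
&\le\mathbb E_0h+\log\mathbb E_0[fe^{-h}]
=J(h,Q^\star).
\end{aligned}\tag{6}
$$
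The first inequality is the mean constraint and the second is Jensen's. The middle term $\mathbb E_0\log f$ equals $-D$, where $D=D_{\rm KL}(P_0^X\Vert Q^\star)$.

The two ends of (6) coincide at $(h,Q)=(h_0^*,Q^\star)$, so $J(h_0^*,Q^\star)=-D$. As $\theta h$ is also a score, (3) follows. In the definition of $R_\Delta$, choosing $\theta=1$ gives $R_\Delta(h_0^*)\ge D$, and choosing $Q=Q^\star$ gives $R_\Delta(h)\le D$ for every $h$. This proves (4). Finally, $P_0^X$ is symmetric, so reflecting the scores and laws preserves both $J$ and $D$. ∎

*Remark.* The integrability required of a score loses nothing. If $\mathbb E_0h=+\infty$, only $\theta=0$ contributes and the efficiency is $0$. If the negative part of $h$ is not integrable, then $\mathbb E_{Q^\star}e^{-\theta h}=\infty$ for $\theta>0$, because $f$ is bounded away from zero. The objective is then undefined.

### B The One-Step Drift

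**Proof of Lemma 2.** Condition on $\mathcal F_{t-1}$ and drop the index $t$. Replacing $U$ by $1-U$ reduces bit $1$ to bit $0$, so we may take $b=0$.

(a) Let $Y_v=2\Pi(v)/(V-1)-1$. The average of $2u-1$ over the interval of $v$ is the mass to its left minus the mass to its right, namely $\sum_{v'}p(v')\operatorname{sgn}(Y_v-Y_{v'})$. Symmetrizing in $v,v'$ gives
$$
\mathbb E[X\mid\Pi]
=\sum_{v,v'}p(v)p(v')\,Y_v\operatorname{sgn}(Y_v-Y_{v'})
=\sum_{v\ne v'}p(v)p(v')\frac{|\Pi(v)-\Pi(v')|}{V-1}.
$$
Two distinct uniform ranks cut $[-1,V]$ into three gaps. Their lengths are uniform over the positive integer triples with sum $V+1$, so each has mean $(V+1)/3$. Therefore
$$
\mathbb EX=\frac{V+1}{3(V-1)}\,g,\qquad g=1-\sum_vp(v)^2.
$$
Let $a=\max_vp(v)\le1-\Delta$. If $a\le1/2$, then $g\ge1-a\ge1/2$. Otherwise $g\ge1-a^2-(1-a)^2=2a(1-a)$. In both cases $g\ge2\Delta(1-\Delta)$, so $\mathbb EX\ge\mu$.

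(b) Fix $\Pi$. When $U=u$, the pivot is $x(u)=(2u-1)y(u)$, where the centered rank $y(u)$ of the emitted token is nondecreasing in $u$. Hence
$$
x(u)+x(1-u)=(2u-1)\{y(u)-y(1-u)\}\ge0.
$$
Since $\psi$ is odd and nondecreasing, $\psi(x(u))+\psi(x(1-u))\ge0$. Integrate over $u\in(0,1)$ and average over $\Pi$. ∎

### C The Recovery Bound

We use the Azuma–Hoeffding inequality (Hoeffding 1963; Azuma 1967). If $Z_1,\dots,Z_n$ are adapted and take values in a fixed interval of length $c$, then for $s>0$ and either sign,
$$
\Pr\Big\{\pm\sum_{t=1}^n\big(Z_t-\mathbb E[Z_t\mid\mathcal F_{t-1}]\big)\ge s\Big\}\le e^{-2s^2/(nc^2)}. \tag{7}
$$

**Proof of Theorem 2.**

*False alarms.* Under $H_0$, each $T_r$ is a sum of $T$ independent terms with mean $\eta$, lying in an interval of length $w$. By (7), $\Pr\{T_r>\tau^*\}\le\alpha/m$. Summing over $r$ gives $\beta_0\le\alpha$.

*Missed detection.* Under $H_r$, we have $T_r=\sum_th_0^*(\widetilde X_t)$. Successive conditioning and Lemma 2(a) give
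$$
\mathbb Ee^{-T_r}=\mathbb E\prod_t(1-q\widetilde X_t)\le(1-q\mu)^T.
$$
By (4), $R_\Delta^*=-\eta-\log(1-q\mu)$. For $\tau\le\tau^*$, Markov's inequality therefore gives
$$
\Pr\{T_r\le\tau\}\le e^{\tau^*}(1-q\mu)^T=e^{-TR_\Delta^*+\tau^*-T\eta},
$$
which is the first term of (5).

*Wrong bits.* At step $t$, the true bit's score minus the other bit's score is $d(\widetilde X_t)$, where
$$
d(x)=\log\frac{1+qx}{1-qx}=2qx+2\sum_{k\ge1}\frac{(qx)^{2k+1}}{2k+1}\in[-w,w].
$$
The series is odd and nondecreasing in $x$. The two parts of Lemma 2 thus give $\mathbb E[d(\widetilde X_t)\mid\mathcal F_{t-1}]\ge2q\mu$. Applying (7) with $n=N$, $c=2w$, and $s=2Nq\mu$,
$$
\Pr\Big\{\sum_{t\in\mathcal I_\ell}d(\widetilde X_t)\le0\Big\}\le\exp\left[-\frac{N(2q\mu)^2}{2w^2}\right].
$$

If $T_r>\tau$ and all $L$ block sums are positive, the decoder returns $r$. A union bound proves (5). Both terms decay exponentially in $N$, since $q\mu>0$ and $R_\Delta^*>0$. The latter holds by (4), because $Q^\star$ and $P_0^X$ have different means. ∎
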